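# A Universal First-Extinction Bound for Self-Trained Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-extinction time of multinomial resampling has been proposed as a model-independent predictor of the onset of model collapse. We prove that it is a lower bound for every log-linear model with fixed features that is refitted by maximum likelihood on $N$ independent samples of its own. For every $N$, every number of states $M$ and every positive initial distribution, the model's first-extinction time, plus one generation, stochastically dominates that of resampling. This follows from a sharper bound, in which the model enters only through the $d$-dimensional convex hull of its features and their initial mean. For a simplex the bound is the exact Wright–Fisher law. As $N\to\infty$, every model with $d<M-1$ lasts strictly longer on average than resampling. For symmetric features and a uniform start, the bound gives the large-$N$ mean within a factor $2\log M$. Finally, we show that the comparison can fail by a power of $M$ if one feature is added during the process.

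---

A generative model that is repeatedly trained on its own output eventually loses some outcomes for good [1]. If the model simply stores empirical frequencies, this is Wright–Fisher drift. The loss of states is then described by diffusion formulas [2–4] and by the genealogy of the sample [5,6], and there are finite-sample bounds for the survival of a single state [7]. Benati, Londei, Lanzieri and Loreto [8] approximated the $M$ frequencies by independent square-root diffusions. For an initial distribution $p$ and $N$ samples per generation, they obtained the mean first-extinction time $NB(p)$, where

$$
B(p)=2\int_0^\infty\prod_{i=1}^M\left(1-e^{-xp_i}\right)\frac{dx}{x^2}. \tag{1}
$$

They showed that this equals the diffusion result of [3]. On the basis of a neural-network experiment, they also suggested that the resampling law locates the onset of collapse whatever model is trained.

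The classical tools do not reach models whose states share parameters. In such a model the probability of a state need not be a martingale, and a new sample is not a copy of an old one. States disappear in groups, indexed by the faces of a polytope that may have exponentially many facets. For exponential families, Jangjoo, Marsili and Roudi [9] showed that the sufficient statistics are martingales and derived the rate of entropy loss. Bogdan, Bosy and Skalski [10] found, for several families, the sample size at which a single fit retains all states.

Here we bound the whole distribution of the first-extinction time, for every finite exponential family and every sample size. Up to one generation, resampling is the worst case.

Give each state $i\in\{1,\dots,M\}$ a feature vector $\phi_i\in\mathbb R^d$, with $d\ge1$, and suppose that

$$K=\operatorname{conv}\{\phi_1,\dots,\phi_M\}$$

has nonempty interior. Fix an initial distribution $p$ with all $p_i>0$. The model is the closure of the family $q_i\propto p_i e^{\theta\cdot\phi_i}$, $\theta\in\mathbb R^d$. Examples include Ising and Potts models. Another is a softmax layer on frozen embeddings, when contexts are resampled together with tokens.

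We use a standard fact about such families [11]. For each $\mu\in K$ the model contains exactly one distribution $q_\mu$ with feature mean $\mu$. It maximizes the likelihood of any sample with feature average $\mu$, and it has full support exactly when $\mu$ is interior to $K$.

Self-training is therefore the recursion

$$
\mu(t+1)=\frac1N\sum_{j=1}^N\phi_{X_j},\qquad X_1,\dots,X_N\ \text{independent with law }p(t)=q_{\mu(t)}, \tag{2}
$$

started from $\mu(0)=\sum_i p_i\phi_i$. The first-extinction time $\tau$ is the first $t$ at which $p(t)$ has a zero entry, that is, at which $\mu(t)\in\partial K$. The loss is permanent, because all later samples lie in the same face.

When $d=M-1$, the polytope is a simplex and (2) is pure resampling. We write $\tau_{\rm res}$ for its first-extinction time from the same $p$.

**The geometric bound.** Let $U$ be uniform in $K$, and define

$$
\Lambda_\mu=\max\{r\in[0,1]:\ \mu\in rU+(1-r)K\},\qquad \Lambda=\Lambda_{\mu(0)}. \tag{3}
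$$

This is the largest weight that $U$ can receive when $\mu$ is written as a mixture of points of $K$. Given $U$, it is the value of a linear program. For a simplex, in barycentric coordinates, $\Lambda=\min_i p_i/U_i$.

Independently of $U$, let $A_t$ be the Wright–Fisher ancestor count. Thus $A_1=N$, and $A_{t+1}$ is the number of distinct values among $A_t$ uniform draws from $\{1,\dots,N\}$.

**Theorem 1.** *For every model (2) and all integers $N,t\ge1$,*

$$
\boxed{\ \mathbb P(\tau\ge t)\ \ge\ \mathbb P\big(\mathrm{Bin}(A_t,\Lambda)>d\big)\ \ge\ \mathbb P(\tau_{\rm res}>t).\ } \tag{4}
$$

*The second inequality is an equality when $d=M-1$. In particular, $\tau+1$ stochastically dominates $\tau_{\rm res}$.*

The theorem involves no diffusion approximation and no regularity condition on the features. Its proof applies to any learner that matches the empirical means of the fixed features and keeps full support while those means are interior to $K$.

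The proof (Section S1) replaces the missing genealogy by an inequality between weighted volumes. We delete samples one at a time. Each deletion acts on the weight as it would under pure resampling, apart from a remainder. A reflection symmetry and a bound on the complex roots of the weight show that this remainder is nonnegative.

**Scaling in $N$.** Summing (4) over $t$ extends formula (1) from the simplex to every polytope, as a lower bound.

**Theorem 2.** *For every fixed model and initial distribution,*

$$
\boxed{\ \liminf_{N\to\infty}\frac{\mathbb E\tau}{N}\ \ge\ \frac2d\,\mathbb E\Lambda\ \ge\ B(p).\ } \tag{5}
$$

*The second inequality is an equality if and only if $d=M-1$. If $d<M-1$, then*

$$\liminf_{N\to\infty}\frac{\mathbb E\tau-\mathbb E\tau_{\rm res}}N>0 .$$

**Model collapse.** The middle term of (4) does not involve $M$. It can therefore guarantee survival even when most states never appear in a sample.

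**Corollary 3.** *(a) If $\Lambda\ge\lambda$ almost surely, then for all $N,t\ge1$,*

$$\mathbb P(\tau<t)\le 2^d e^{-N\lambda/(2t)}.$$

*(b) If $p$ is uniform and the list $\phi_1,\dots,\phi_M$, counted with multiplicity, is invariant under $\phi\mapsto-\phi$, then*

$$
\frac1d\le\liminf_{N\to\infty}\frac{\mathbb E\tau}N\le\limsup_{N\to\infty}\frac{\mathbb E\tau}N\le\frac{2\log M}{d}.
$$

For example, take a model on $k$ binary spins whose features are $d$ distinct nonconstant spin products, started from the uniform distribution. Then $\Lambda\ge1/(d+1)$. By (a), order $td^2$ samples per generation preserve all $2^k$ configurations for $t$ generations with high probability. Pure resampling needs at least $2^k$ samples to preserve them once.

Part (b) shows that the resampling law can be far from the actual onset of collapse. Theorem 2 gives $B(p)\le2/(M-1)$, so for these models formula (1) is too small by a factor of at least $(M-1)/(2d)$.

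The assumption that the features stay fixed cannot be dropped.

**Proposition 4.** *Fix $0<\eta<1/2$ and put $t_0=\lfloor NM^{-3/2+\eta}\rfloor$. For every large $M$ there are an initial distribution and a model with $d=M-2$ that have the following property. If one feature is added at generation $t_0$, making $d=M-1$, then*

$$
\mathbb P(\tau\le2t_0)\to1,\qquad\text{whereas}\qquad \mathbb P\Big(\tau_{\rm res}>\frac N{M\log^2M}\Big)\to1,
$$

*as first $N\to\infty$ and then $M\to\infty$.*

For log-linear models with fixed features, the resampling law is thus a guarantee that holds uniformly over the choice of features, and the geometry of $K$ improves that guarantee. These results concern exact zeros and do not limit how small a surviving probability may become. They also require independent samples, so they do not cover training on Markov trajectories, as in the experiment of [8]. We do not know whether the shift of one generation in Theorem 1 can be removed.

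---

# Supplementary Information

## S1. Analytical Derivation of the First-Extinction Bound

Put $D=d+1$ and $(u)_k=u(u-1)\cdots(u-k+1)$. Define

$$Q_n(\mu)=\mathbb P\big(\mathrm{Bin}(n,\Lambda_\mu)\ge D\big).$$

Let $\pi_{nk}$ be the probability that $n$ uniform draws from $\{1,\dots,N\}$ take exactly $k$ values. These are the transition probabilities of $A_t$. The main step is Lemma S3, which shows that the functions $Q_n$ satisfy the Wright–Fisher duality relation as an inequality.

### A. Representation by weighted volumes

Lift the features to $v_i=(1,\phi_i)\in\mathbb R^D$, and let $\mathcal K$ be the closed convex cone they generate. We call the first coordinate $w_0$ of a point $w$ its *height*.

Normalize Lebesgue measure so that $\int_{\mathcal K}e^{-w_0}dw=1$. In the coordinates $w=r(1,y)$, this measure is $r^d\,dr/d!$ times the uniform probability on $K$.

For $x\in\mathcal K$ and a real polynomial $f$, set

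$$
I(x)=\mathcal K\cap(x-\mathcal K),\qquad G_f(x)=\int_{I(x)}f^{(D)}(w_0)\,dw. \tag{S1}
$$

The set $I(x)$ is a bounded polytope, invariant under $w\mapsto x-w$. If $x\in\partial\mathcal K$, then $I(x)$ lies in a proper face of $\mathcal K$, so $G_f(x)=0$. By dominated convergence $G_f$ is continuous. A change of variables gives

$$
G_{f(\cdot/c)}(cx)=G_f(x),\qquad c>0. \tag{S2}
$$

Take $f(u)=u^n$ with $n\ge D$, take $x=(1,\mu)$, and substitute $x-w=r(1,U)$. The condition $w\in I(x)$ becomes $0\le r\le\Lambda_\mu$. Hence

$$
G_{u^n}(1,\mu)=\mathbb E\int_0^{\Lambda_\mu}\frac{(n)_D}{d!}\,r^d(1-r)^{n-D}\,dr=Q_n(\mu), \tag{S3}
$$

because the integrand is the density of the $D$-th smallest of $n$ uniform variables. For $n<D$, both $G_{u^n}$ and $Q_n$ vanish. In particular, $Q_n=0$ on $\partial K$ for every $n$.

This smoothing by a uniform point of a convex body with a random radius resembles the $K$-norm mechanism of [12].

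### B. Removing one sample

Define

$$
T_mf(u)=\frac{u\,f(u-1)+(m+1-u)f(u)}{m+1}. \tag{S4}
$$

At integer arguments this is the classical degree-elevation rule for Bernstein polynomials.

**Lemma S1.** *Let $x_1,\dots,x_{m+1}\in\mathcal K$ have height one, and let $x$ be their sum. Suppose that $\psi=f^{(D)}$ satisfies*

$$
\psi(u)+\psi(m-u)\ge0\qquad\text{for all }u\in\mathbb R. \tag{S5}
$$

*Then*

$$
\frac1{m+1}\sum_{j=1}^{m+1}G_f(x-x_j)\ \ge\ G_{T_mf}(x).
$$

*Proof.* If $x\in\partial\mathcal K$, all the $x_j$ lie in one proper face, and both sides vanish. So assume that $x$ is interior.

Fix $j$. Decompose $\mathbb R^D$ into lines $\ell$ parallel to $x_j$, each parametrized by the height $u$, so that $dw=du\,d\ell$. Since $x_j\in\mathcal K$, a line meets $\mathcal K$ in a set $\{u\ge\alpha\}$ and meets $x-\mathcal K$ in a set $\{u\le\beta\}$. Empty intersections correspond to $\alpha=\infty$ or $\beta=-\infty$. The line therefore meets $I(x)$ in $[\alpha,\beta]$, and it meets $I(x-x_j)$ in $[\alpha,\beta-1]$.

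Put $g=f^{(D-1)}$ and $\chi(u)=g(u)-g(u-1)$. Then

$$
G_f(x-x_j)=\int_{\beta-\alpha>1}\big(g(\beta-1)-g(\alpha)\big)\,d\ell
=G_f(x)-\int_{\beta>\alpha}\chi(\beta)\,d\ell+R_j, \tag{S6}
$$

where

$$
R_j=\int_{0<\beta-\alpha\le1}\ \int_{\beta-1}^{\alpha}\psi(u)\,du\,d\ell .
$$

The reflection $w\mapsto x-w$ preserves $d\ell$ and replaces $(\alpha,\beta)$ by $(m+1-\beta,\,m+1-\alpha)$. It thus preserves $\beta-\alpha$, and it replaces the interval $[\beta-1,\alpha]$ by its image under $u\mapsto m-u$. By (S5),

$$
R_j=\frac12\int_{0<\beta-\alpha\le1}\int_{\beta-1}^{\alpha}\big(\psi(u)+\psi(m-u)\big)\,du\,d\ell\ \ge0 .
$$

It remains to sum the middle term of (S6) over $j$. Let $\nu$ be the outer unit normal of $I(x)$, and give surface measure the same normalizing factor as volume. The facets of $I(x)$ are of two kinds:

- On *lower* facets, which lie in $\partial\mathcal K$, we have $\nu\cdot w=0$ and $\nu\cdot x_j\le0$.
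- On *upper* facets, which lie in $x-\partial\mathcal K$, we have $\nu\cdot w=\nu\cdot x$ and $\nu\cdot x_j\ge0$.

Lines in direction $x_j$ leave $I(x)$ through upper facets, so

$$\int_{\beta>\alpha}\chi(\beta)\,d\ell=\int_{\rm upper}\chi(w_0)\,\nu\cdot x_j\,dS .$$

Summing over $j$ and applying the divergence theorem gives

$$
\int_{\rm upper}\chi(w_0)\,\nu\cdot x\,dS=\int_{\partial I(x)}\chi(w_0)\,\nu\cdot w\,dS=\int_{I(x)}\big(D\chi(w_0)+w_0\chi'(w_0)\big)\,dw .
$$

Differentiating (S4) $D$ times gives

$$(T_mf)^{(D)}(u)=\psi(u)-\frac{D\chi(u)+u\chi'(u)}{m+1}.$$

Averaging (S6) over $j$ now proves the lemma. ∎

### C. Location of the roots

The operator $T_m$ need not preserve positivity of $f^{(D)}$. The next lemma provides a property that it does preserve and that implies (S5).

Call a real polynomial *$m$-admissible* if its degree is between $1$ and $m$, its leading coefficient is positive, and all its complex roots have real part at most $m/2$.

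**Lemma S2.** *If $f$ is $m$-admissible, then $f^{(D)}$ satisfies (S5), and $T_mf$ is $(m+1)$-admissible.*

*Proof.* Let $n=\deg f$. If $n<D$, then (S5) is trivial. Otherwise $\psi=f^{(D)}$ has a positive leading coefficient. By the Gauss–Lucas theorem, each of its roots $r$ has $\operatorname{Re}r\le m/2$. For $u\ge m/2$ we therefore have $\psi(u)\ge0$ and $|m-u-r|\le|u-r|$. Thus $|\psi(m-u)|\le\psi(u)$, which proves (S5).

The operator $T_m$ multiplies the leading coefficient by $1-n/(m+1)>0$, so it preserves the degree. Suppose that $T_mf(z)=0$ and that

$$\delta=2\operatorname{Re}z-m-1>0 .$$

Then $z\ne0$ and $f(z)\neq0$. With $r_1,\dots,r_n$ the roots of $f$, (S4) gives

$$
\prod_{k=1}^n\Big(1-\frac1{z-r_k}\Big)=\frac{f(z-1)}{f(z)}=1-\frac{m+1}z. \tag{S7}
$$

We rule this out with an elementary form of Julia's lemma. For $|a|<1$, put

$$J(a)=\frac{|1-a|^2}{1-|a|^2}.$$

Applying Cauchy–Schwarz to $1-ab=(1-a)+a(1-b)$ gives

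$$
|1-ab|^2\le\big(J(a)+J(b)\big)\big(1-|a|^2+|a|^2(1-|b|^2)\big),
$$

that is, $J(ab)\le J(a)+J(b)$.

If $\operatorname{Re}y>1/2$, then $|1-1/y|<1$ and $J(1-1/y)=1/(2\operatorname{Re}y-1)$. Each factor on the left of (S7) therefore has $J\le1/\delta$, and their product has $J\le n/\delta$. The right side has $J=(m+1)/\delta$. This contradicts $n\le m$. ∎

### D. One generation

**Lemma S3.** *Let $X_1,X_2,\dots$ be independent samples from any distribution with feature mean $\mu$, and let $\hat\mu=N^{-1}\sum_{j\le N}\phi_{X_j}$. For $1\le n\le N$,*

$$
\mathbb E\,Q_n(\hat\mu)\ \ge\ \sum_{k=1}^n\pi_{nk}\,Q_k(\mu). \tag{S8}
$$

*Proof.* Put $S_m=\sum_{j\le m}v_{X_j}$. Define $f_N(u)=(u/N)^n$, and $f_{m+1}=T_mf_m$ for $m\ge N$.

The polynomial $f_N$ is $N$-admissible, so by Lemma S2 each $f_m$ is $m$-admissible. Lemma S1 and exchangeability give

$$\mathbb E\,G_{f_m}(S_m)\ge\mathbb E\,G_{f_{m+1}}(S_{m+1}).$$

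By (S2) and (S3), the first term of this nonincreasing sequence is $\mathbb E\,Q_n(\hat\mu)$.

To find its limit, note that $T_m(u)_k=\big(1-\frac k{m+1}\big)(u)_k$. Thus $T_m$ sends $(u)_k/(m)_k$ to $(u)_k/(m+1)_k$. Expanding $u^n$ in falling factorials gives $f_N(u)=\sum_k\pi_{nk}(u)_k/(N)_k$. Hence

$$
f_m(u)=\sum_{k=1}^n\pi_{nk}\frac{(u)_k}{(m)_k}.
$$

It follows that $f_m(mu)\to\sum_k\pi_{nk}u^k$ coefficientwise. Also $S_m/m\to(1,\mu)$ almost surely. By (S2), (S3) and bounded convergence, the sequence tends to the right side of (S8). ∎

### E. Comparison with resampling

Let $c_n(p)$ be the probability that $n$ independent samples from $p$ contain all $M$ states.

**Lemma S4.** *For every $n$, $Q_n(\mu(0))\ge c_n(p)$. Equality holds for every $n$ if $d=M-1$. If $d<M-1$, the inequality is strict at $n=D$.*

*Proof.* Both sides vanish for $n<D$, so let $n\ge D$. By (S3),

$$Q_n(\mu(0))=\mathbb P\big((1,\mu(0))-Z\in\mathcal K\big),\qquad Z=R\,(1,U),$$

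where $R\sim\mathrm{Beta}(D,n-D+1)$ is independent of $U$.

Triangulate $K$ with vertices among the $\phi_i$. Condition on the simplex that contains $U$, and let $\sigma$ be its set of $D$ vertex indices. Then $Z=\sum_{i\in\sigma}Y_iv_i$, where $Y$ has density $(n)_D(1-\sum_i y_i)^{n-D}$ on $\{y\ge0,\ \sum_i y_i\le1\}$.

For $E\subseteq\sigma$, translating and rescaling this density gives

$$
\mathbb P(Y_i\ge p_i\text{ for all }i\in E)=\Big(1-\sum_{i\in E}p_i\Big)^n .
$$

This is also the probability that $n$ samples from $p$ miss $E$. By inclusion–exclusion, $\mathbb P(Y_i<p_i\text{ for all }i\in\sigma)$ equals the probability that $n$ samples contain every state of $\sigma$.

On the event that $Y_i<p_i$ for all $i\in\sigma$, the vector $\sum_ip_iv_i-Z$ belongs to $\mathcal K$. Therefore

$$
Q_n(\mu(0))\ \ge\ \sum_\sigma\frac{\operatorname{vol}\sigma}{\operatorname{vol}K}\,\mathbb P(n\text{ samples contain every state of }\sigma)\ \ge\ c_n(p).
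$$

If $D=M$, the $v_i$ form a basis and both inequalities are equalities. If $D<M$ and $n=D$, the middle term is positive while $c_D(p)=0$. ∎

**Proof of Theorem 1.** The boundary of $K$ is absorbing, $Q_N\le1$, and $Q_N$ vanishes on the boundary. Hence

$$\mathbb P(\tau\ge t)\ge\mathbb E\,Q_N(\mu(t-1)).$$

Apply Lemma S3 conditionally to each of the $t-1$ generations, starting with the last. This gives

$$
\mathbb P(\tau\ge t)\ \ge\ \mathbb E\,Q_{A_t}(\mu(0))=\mathbb P\big(\mathrm{Bin}(A_t,\Lambda)>d\big).
$$

Under pure resampling, each sample copies a uniformly chosen sample of the previous generation. The number of first-generation ancestors of generation $t$ thus has the law of $A_t$, and their states are independent with law $p$. This gives the classical identity

$$
\mathbb P(\tau_{\rm res}>t)=\mathbb E\,c_{A_t}(p). \tag{S9}
$$

Lemma S4 completes the proof. ∎

### F. The mean first-extinction time

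**Proof of Theorem 2.** For $n\ge2$, let $h_N(n)$ be the expected number of times $t$ with $A_t=n$. Write $Q_n=Q_n(\mu(0))$ and $c_n=c_n(p)$, and note that $Q_1=c_1=0$. Summing (4) and (S9) over $t$ gives

$$
\mathbb E\tau\ge\sum_{n\ge2}h_N(n)Q_n,\qquad \mathbb E\tau_{\rm res}=1+\sum_{n\ge2}h_N(n)c_n. \tag{S10}
$$

Fix $n$. From a value $k>n$, the chain $A_t$ moves with probability at least $1/N$. It jumps below $n$ with probability at most $N^{n-1}(n/N)^k$. The probability that it skips $n$ is therefore at most

$$\sum_{k>n}N^n(n/N)^k=O(1/N).$$

Since $1-\pi_{nn}\sim n(n-1)/(2N)$, we obtain

$$
\frac{h_N(n)}N\ \longrightarrow\ \frac2{n(n-1)}=2\int_0^\infty e^{-x}\frac{x^n}{n!}\,\frac{dx}{x^2}.
$$

In a sample of Poisson size the states have independent counts, so

$$\sum_{n\ge2}\frac{2c_n}{n(n-1)}=B(p).$$

Let $\Gamma$ be a standard gamma variable of shape $D$, independent of $\Lambda$. Poisson thinning gives

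$$
\sum_{n\ge2}\frac{2Q_n}{n(n-1)}=2\int_0^\infty\mathbb P(\Gamma\le x\Lambda)\frac{dx}{x^2}=2\,\mathbb E\frac\Lambda\Gamma=\frac2d\,\mathbb E\Lambda .
$$

Fatou's lemma in (S10), together with Lemma S4, proves (5) and its equality case. Applying Fatou's lemma to the nonnegative differences $Q_n-c_n$ gives

$$\liminf_{N\to\infty}\frac{\mathbb E\tau-\mathbb E\tau_{\rm res}}N\ge\frac2d\,\mathbb E\Lambda-B(p),$$

which is positive when $d<M-1$. ∎

## S2. Additional Analysis

### A. Two estimates for the ancestor count

We need the bounds

$$
\mathbb E(1-x)^{A_t}\le e^{-Nx/t}\quad(0\le x\le1),\qquad \mathbb EA_t\le1+\frac{3N}t. \tag{S11}
$$

The first is the single-state bound of [7]. Its left side is the probability that resampling loses a state of initial probability $x$ by time $t$. It follows by iterating

$$\mathbb E\,e^{-a\,\mathrm{Bin}(N,x)}\le e^{-Nx(1-e^{-a})}\le e^{-Nxa/(1+a)},$$

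starting from $a=\infty$.

For the second, the expected decrease of $A_t$ from a value $k\le N$ is at least

$$\binom k2\frac1N-\binom k3\frac1{N^2}\ge\frac{k(k-1)}{3N}.$$

By Jensen's inequality, $y_t=\mathbb EA_t-1$ satisfies $y_{t+1}\le y_t-y_t^2/(3N)$. Since $y_1\le N$, this gives $y_t\le3N/t$.

### B. The sample-size bound

**Proof of Corollary 3(a).** By Theorem 1, Markov's inequality and (S11),

$$
\mathbb P(\tau<t)\le\mathbb P\big(\mathrm{Bin}(A_t,\lambda)\le d\big)\le2^d\,\mathbb E(1-\lambda/2)^{A_t}\le2^de^{-N\lambda/(2t)}.\qquad∎
$$

In the spin example, $\mu(0)=0$ and the features are orthonormal under the uniform distribution. For each configuration $s$, the probability distribution

$$q_{s'}=2^{-k}\left(1-\phi_s\cdot\phi_{s'}/d\right)$$

has feature mean $-\phi_s/d$. Hence $-K/d\subseteq K$, which gives $\Lambda\ge1/(d+1)$.

### C. Symmetric features

**Proof of Corollary 3(b).** Here $K=-K$ and $\mu(0)=0$, so $\Lambda\ge1/2$. The lower bound follows from Theorem 2.

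For the upper bound we combine the entropy argument of [9] with an estimate near the boundary. Constants may depend on the model.

For each facet $F$ of $K$, let $l_F$ be the affine function that vanishes on $F$, is nonnegative on $K$, and has maximum one on $K$. Put $b(\mu)=\min_Fl_F(\mu)$. For $0<\varepsilon<b(\mu(0))$, let $\sigma$ be the first time at which $b(\mu(t))<\varepsilon$. Then $1\le\sigma\le\tau$.

*Before $\sigma$.* The function $H(\mu)=\mathrm{KL}(q_\mu\|p)$ takes values in $[0,\log M]$. It is the Legendre transform of the log-partition function. It is therefore smooth in the interior of $K$, and its Hessian is the inverse of the feature covariance under $q_\mu$. Uniformly on the compact set $\{b\ge\varepsilon\}$, Taylor expansion gives

$$
\mathbb E\big[H(\mu(t+1))-H(\mu(t))\mid\mu(t)\big]=\frac d{2N}+O(N^{-3/2}).
$$

Optional stopping yields $\mathbb E\sigma\le(1+o(1))\,2N\log M/d$.

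*After $\sigma$.* Let $\gamma$ be the smallest positive value among the $l_F(\phi_i)$. Condition on $\mu(t)$ at a time $1\le t<\tau$, and choose $F$ with $x:=l_F(\mu(t))=b(\mu(t))$. Then $x\ge\gamma/N$.

The variance $s^2$ of $l_F(\phi_X)$ is at least $cx$, for some $c>0$. If $x\le\gamma/2$, this follows from $s^2\ge\gamma x-x^2$. Otherwise it follows from compactness of $\{b\ge\gamma/2\}$.

Put $x'=l_F(\mu(t+1))$. It has mean $x$, variance $s^2/N$, and third central moment at most $s^2/N^2$. By Cauchy–Schwarz,

$$
\sqrt x-\mathbb E\sqrt{x'}=\frac{\mathbb E(\sqrt{x'}-\sqrt x)^2}{2\sqrt x}\ \ge\ \frac14\,\mathbb E\frac{(x'-x)^2}{x'+x}\ \ge\ \frac{s^2}{4N(2x+1/N)}\ \ge\ \frac{c'}N,
$$

where $c'>0$ does not depend on $N$ or $\varepsilon$.

Since $b(\mu(t+1))\le x'$, the quantity $\sqrt{b(\mu(t))}$ decreases in mean by at least $c'/N$ per generation until $\tau$. Hence $\mathbb E(\tau-\sigma)\le N\sqrt\varepsilon/c'$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

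## S3. Changing the Architecture

**Proof of Proposition 4.** Put

$$L=M-2,\qquad a=L^{-1/2},\qquad \varepsilon=\frac1{2L+2},\qquad \vartheta=M^{-3/2+\eta}.$$

Label the states $0,1,\dots,L,*$. Set $p_i=\varepsilon$ for $0\le i\le L$, and $p_*=1/2$. By (S11),

$$\mathbb P(\tau_{\rm res}\le t)\le Me^{-N\varepsilon/t},$$

which proves the claim about resampling.

*The model.* Define

$$
\kappa=e_0-a\sum_{i=1}^Le_i+(\sqrt L-1)e_*\in\mathbb R^M,
$$

whose coordinates sum to zero. Choose $M-2$ feature functions that, together with the constant function, span $\kappa^\perp$. Every positive distribution $q$ in this model satisfies

$$
\log\frac{q_0}\varepsilon=a\sum_{i=1}^L\log\frac{q_i}\varepsilon-(\sqrt L-1)\log(2q_*). \tag{S12}
$$

Let $\hat p(t)$ be the empirical distribution in generation $t$, and define the martingale

$$\xi(t)=\sum_{s=1}^t\big(\hat p(s)-p(s-1)\big).$$

For $t\le t_0$, moment matching gives $p(t)=p+\xi(t)+\zeta(t)\kappa$ for some scalar $\zeta(t)$.

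Call a time $t\le t_0$ *good* if $t<\tau$, $|\xi_*(t)|\le a$, and $|\xi_i(t)|\le\varepsilon/4$ for $0\le i\le L$. Below, $M$ is large, and $c$, $C$ and the implied constants are absolute.

*Estimates at a good time.* Write $q=p(t)$. The coordinates of $\xi$ sum to zero, so $\sum_{i=1}^L\xi_i=O(a)$. Positivity of $q_0$ gives $\zeta\ge-2\varepsilon$.

If $\zeta>0$, then $\log(1+x)\le x$ and $2q_*\ge1-2a$ show that the right side of (S12) is at most $C$. In that case $q_0\le e^C\varepsilon$. So in every case $\zeta=O(\varepsilon)$.

Consequently $2q_*=1+O(a)$. For $1\le i\le L$,

$$
x_i:=q_i/\varepsilon-1=\xi_i/\varepsilon+O(a),\qquad |x_i|\le1/2,
$$

and $\sum_{i=1}^Lx_i=O(\sqrt L)$. Using $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$ in (S12), we obtain

$$
\log\frac{q_0}\varepsilon\le C-cM^{3/2}W,\qquad W=\sum_{i=1}^L\xi_i^2. \tag{S13}
$$

*Good times persist.* Let $\rho$ be the minimum of $t_0$ and the first time that is not good. For $0\le i\le L$, view $\xi_i(\rho)$ as a martingale with one increment per sample. Its increments are bounded by $1/N$, and its total conditional variance is at most $C\varepsilon\vartheta$.

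Freedman's inequality [13] bounds the probability of a deviation $y$ by $2\exp\!\big(-y^2/(2v+2y/N)\big)$, when $v$ bounds that variance. For $N\ge1/\vartheta$ it gives

$$\mathbb P\big(|\xi_i(\rho)|>\varepsilon/4\big)\le2e^{-c\varepsilon/\vartheta}.$$

Chebyshev's inequality gives $\mathbb P(|\xi_*(\rho)|>a)\le L\vartheta$. Since $\eta<1/2$, the sum of these probabilities tends to zero. With probability tending to one, therefore, either $\tau\le t_0$ or all times up to $t_0$ are good. Only the second case needs further argument.

*State $0$ becomes very rare.* The process

$$
W(t)-\frac1N\sum_{s<t}\sum_{i=1}^Lp_i(s)\big(1-p_i(s)\big),
$$

stopped at $\rho$, is a martingale. Its conditional variance per generation is at most $C\varepsilon W/N+O(N^{-2})$, and $\mathbb EW(t\wedge\rho)\le\vartheta$. Its total variance is thus at most $C\varepsilon\vartheta^2+O(1/N)$.

If all times up to $t_0$ are good and $N$ is large, the subtracted sum at $t_0$ is at least $\vartheta/5$. By Chebyshev's inequality, outside an event of vanishing probability we then have $W(t_0)\ge\vartheta/10$. Now (S13) gives

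$$p_0(t_0)\le e^{-cM^\eta}.$$

*After the feature is added.* The process is now pure resampling. By (S11), the conditional probability that state $0$ survives another $t_0$ generations is at most

$$p_0(t_0)\,\mathbb EA_{t_0}\le e^{-cM^\eta}\left(1+\frac{3N}{t_0}\right).$$

This tends to zero as first $N\to\infty$ and then $M\to\infty$. ∎
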